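# Conditional significance tests for the concurrent model with no assumptions on the regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale difference divergence tests for the concurrent model examine each covariate marginally and assume nothing about the regression function. We ask whether a covariate can be tested in the same way after adjusting for $d$ other covariates $Z$. At a single instant this is impossible, by the theorem of Shah and Peters. For curves it is possible. Under a fourth moment bound and a mild condition saying that $Z$ moves, one test has finite-sample level for all measurable regression functions and is consistent against every alternative. For a Gaussian $Z$ we find the necessary and sufficient condition. With $\mathcal T$ observed instants we characterize the undetectable alternatives. In a Gaussian random intercept model they are those with partial correlation at most $1/(2\mathcal T-1)$ in absolute value. For covariates with exponential covariance, the minimax rate for detecting an integrated conditional covariance is $n^{-1/2}$ if $d\le6$ and $n^{-4/(d+2)}$ otherwise.

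## 1 Introduction

In a concurrent model, a response curve is explained by the values that some covariate curves take at the same instant. Singling out one covariate $X(t)\in\mathbb R$ and collecting the others in $Z(t)\in\mathbb R^d$, the model reads
$$Y(t)=m(t,X(t),Z(t))+\varepsilon(t),\qquad \mathbb E[\varepsilon(t)\mid X(t),Z(t)]=0 .$$
We observe $n$ independent subjects, either at finitely many instants (longitudinal design) or along the whole curve (functional design).

Freijeiro-González, Febrero-Bande and González-Manteiga (2022) select covariates by integrating over time the martingale difference divergence (MDD) of Shao and Zhang (2014). Unlike Kim et al. (2018) and Ghosal and Maity (2022), they never estimate $m$. However, their partial tests concern the marginal hypothesis $\mathbb E[Y(t)\mid X(t)]=\mathbb E[Y(t)]$. In their bike sharing example, both temperature and feels-like temperature are significant, and a marginal test cannot say whether one makes the other redundant. That requires testing
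$$H_0:\ \mathbb E[Y(t)\mid X(t),Z(t)]=\mathbb E[Y(t)\mid Z(t)]\quad\text{a.s., for almost every }t. \tag{1}$$
Can (1) also be tested without assumptions on the regression function?

The literature suggests that it cannot. Shah and Peters (2020) prove that a conditional independence test valid for all absolutely continuous null laws has no power against any alternative. Lundborg et al. (2022) show that conditioning on a whole curve is hard even for Gaussian laws. Positive results restrict a conditional law or a regression function. It is assumed known (Candès et al., 2018), smooth (Fan and Li, 1996; Neykov et al., 2021), equicontinuous (Boeken et al., 2026) or estimable at a given rate. The last is the route of Wieck-Sosa et al. (2025) for time series and of the conditional MDD test of Lee and Zhang (2026).

Nevertheless, the answer is yes. Shah and Peters hide the dependence in remote digits of $Z$. When $Z$ moves, these digits are renewed from one instant to the next. A response built from them is then erratic in time, and this shows in the data. Thus the observable regularity of the paths controls the unobservable regularity of the regression function. The mechanism resembles the averaging lemmas of kinetic theory (Golse et al., 1988). We know of no earlier use of it in testing.

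Section 2 fixes the framework. Section 3 determines which alternatives can be detected in each design. Section 4 gives an explicit test and proves that its rate is optimal. Section 5 discusses the limits of the results. The main proofs are in the Appendix.

## 2 Valid tests and hidden alternatives

Let $\lambda$ be the uniform law on $\{t_1,\dots,t_{\mathcal T}\}$ or on $[0,1]$, according to the design. One subject is a random element $W=(X,Y,Z)$ of $L^2(\lambda;\mathbb R^{2+d})$, taken jointly measurable. For a process $V$, put $\|V\|_p^p=\int\mathbb E|V(t)|^p\lambda(dt)$.

The model $\mathcal P$ consists of all laws such that $\|X\|_4<1$, $\|Y\|_4<1$ and the law $\mu$ of $Z$ lies in a class $\mathcal M$. Some such bound is needed for any hypothesis about means (Bahadur and Savage, 1956), and the value 1 only fixes the units. The null $\mathcal P_0$ consists of **all** laws in $\mathcal P$ satisfying (1). No continuity is imposed on the regression functions or on the paths.

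Fix $\alpha\in(0,1/3)$. A test $\varphi(W_1,\dots,W_n)\in[0,1]$ is *valid* if $\sup_{P\in\mathcal P_0}\mathbb E_P\varphi\le\alpha$. A law $Q\in\mathcal P$ is *hidden* if $\mathbb E_Q\varphi\le\sup_{P\in\mathcal P_0}\mathbb E_P\varphi$ for every $n$ and every test $\varphi$.

The next lemma is standard; see Dembo and Peres (1994) and Theorem 4 of Boeken et al. (2026).

**Lemma 2.1.** *There are valid tests $\varphi_n$ with $\mathbb E_Q\varphi_n\to1$ for every $Q$ outside the weak closure of $\mathcal P_0$.*

*Proof.* Take continuous functions $F_1,F_2,\dots$ with values in $[0,1]$ whose integrals generate the weak topology. Reject when the vector of sample means of $F_1,\dots,F_n$ is at sup-distance more than $\{\log(2n/\alpha)/(2n)\}^{1/2}$ from the set of its null expectations. Hoeffding's inequality gives validity. If $Q$ is outside the closure, finitely many $F_k$ separate it from $\mathcal P_0$ by a positive distance, and the law of large numbers applies. ∎

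Our assumption concerns the law of $Z$ alone. In the longitudinal design put $\mu^*=\mu$. In the functional design let $\mu^*$ be the law of $(s,Z(s),t,Z(t))$, where $s,t$ are independent uniform times.

**(Z)** For each $\mu\in\mathcal M$, $\mu^*$ has a Lebesgue density. If $\mu_k\to\mu$ weakly within $\mathcal M$, then $\mu_k^*\to\mu^*$ in total variation.

Among laws for which $\mu^*$ has a density, each of the following classes satisfies (Z):

- any single law;
- all Gaussian laws, with unknown mean and covariance;
- all laws for which the density of $Z$ has a given modulus of continuity. In the functional design this refers to the density of $(Z(s),Z(t))$, and the modulus may depend on $(s,t)$.

This follows from Scheffé's lemma, together with the Arzelà–Ascoli theorem in the last case. In the functional design one first applies Skorokhod's representation. It shows that every subsequence has a further one along which the law of $(Z(s),Z(t))$ converges for almost every $(s,t)$.

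## 3 Conditional significance tests

### 3.1 Data observed along the whole curve

For a Gaussian process $Z$, let $\mathcal V_t$ be the linear span of the coordinates of $Z(t)-\mathbb EZ(t)$. We say that $Z$ has a *frozen direction* if one nonzero random variable belongs to $\mathcal V_t$ for all $t$ in a set of positive measure. A covariate that is constant in time is an example.

**Theorem 3.1.** *Consider the functional design.*

*(a) Under (Z), $\mathcal P_0$ is weakly closed in $\mathcal P$. Hence one sequence of valid tests is consistent against every $Q\in\mathcal P\setminus\mathcal P_0$.*

*(b) Let $\mathcal M=\{\mu\}$ for an arbitrary Gaussian law $\mu$. If $Z$ has no frozen direction, the conclusion of (a) holds. Otherwise some $Q\in\mathcal P\setminus\mathcal P_0$ is hidden.*

The dimension $d$ is arbitrary, and the paths of $Z$ need not be rough. Straight lines $Z(t)=Z_0+tZ_1$ qualify when $(Z_0,Z_1)$ has a density.

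### 3.2 Data observed at finitely many instants

Write $X_u,Y_u,Z_u$ for the values at $t_u$. Now some alternatives are hidden and others are not.

**Theorem 3.2.** *Consider the longitudinal design under (Z). Let $Q\in\mathcal P$ be such that each $(X_u,Z)$ has a density. The following are equivalent.*

*(i) $Q$ is hidden.*

*(ii) $Q$ is in the weak closure of $\mathcal P_0$.*

*(iii) $W\sim Q$ can be coupled with independent uniform variables $\xi_1,\dots,\xi_{\mathcal T}$, jointly independent of $Z$, so that*
$$\mathbb E[Y_u\mid X_u,Z_u,\xi_u]=\mathbb E[Y_u\mid Z_u,\xi_u],\qquad u=1,\dots,\mathcal T .$$
*When these fail, the tests of Lemma 2.1 are consistent against $Q$.*

An unrestricted regression function therefore has exactly the effect of one latent confounder per instant, *independent across instants*. If $\mathcal T=1$, we can write $(X_1,Y_1)$ as a function of $(Z_1,\xi_1)$. Then (iii) always holds, which is the Shah–Peters phenomenon.

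For Gaussian alternatives, (iii) is a semidefinite feasibility problem. The null is still all of $\mathcal P_0$.

**Corollary 3.3.** *Let $Q$ in Theorem 3.2 be Gaussian. Let $\Sigma$ be the conditional covariance matrix of $(X_1,\dots,X_{\mathcal T},Y_1,\dots,Y_{\mathcal T})$ given $Z$. Then $Q$ is hidden if and only if there are matrices $\Sigma_u\succeq0$ with*
$$\sum_u\Sigma_u\preceq\Sigma,\qquad(\Sigma_u)_{u,\mathcal T+u}=\operatorname{Cov}(X_u,Y_u\mid Z_u)\quad\text{for all }u. \tag{2}$$
*In particular, let $X_u$ and $Y_u$ be affine functions of $Z_u$ plus errors independent of $Z$. Suppose the errors have covariance $\sigma^2\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)\otimes\Omega$, where $\Omega$ is a correlation matrix and all diagonal entries of $\Omega^{1/2}$ equal $\gamma$. Then $Q$ is hidden if and only if*
$$|r|\le\frac{\gamma^2}{2-\gamma^2}. \tag{3}$$

For a common correlation $\varrho\in[0,1]$ between instants,
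$$\gamma=\frac{\sqrt{1+(\mathcal T-1)\varrho}+(\mathcal T-1)\sqrt{1-\varrho}}{\mathcal T}.$$
Errors independent in time hide every $r$. If $\mathcal T\ge2$, any $\varrho>0$ makes some $r$ detectable. For random intercepts, $\varrho=1$, the threshold is $1/(2\mathcal T-1)$. Two visits then suffice to detect any $|r|>1/3$, and no sample size suffices for $|r|\le1/3$.

## 4 Detection rates under exponential covariance

We return to the functional design. Let $\mathcal M$ consist of the law under which the coordinates of $Z$ are independent centered Gaussian processes with covariance $e^{-|s-t|}$. Up to a mean curve and scale constants, this is the covariate process simulated by Freijeiro-González et al. (2022).

The averaging effect now takes a form free of $d$. It is dual to the variance bound of Kipnis and Varadhan (1986).

**Proposition 4.1.** *For any square integrable random variable $G$, the functions $m_t(z)=\mathbb E[G\mid Z(t)=z]$ satisfy*
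$$\int_0^1\mathbb E|\nabla m_t(Z(t))|^2\,dt\le2\operatorname{Var}G .$$

Let $f$ be the standard normal density on $\mathbb R^d$. With the density weighting of Fan and Li (1996), define
$$\theta(V,V')=\int_0^1\mathbb E\big[\operatorname{Cov}(V(t),V'(t)\mid Z(t))\,f(Z(t))\big]dt,\qquad\theta=\theta(X,Y).$$
Under (1), $\theta=0$. The null is preserved when $X(t)$ is replaced by $F(t,X(t),Z(t))$ with $|F|\le1/2$. The test below can thus be aimed in any such direction, including the trigonometric ones that define the MDD.

Put $d_*=\max(d,6)$ and
$$\rho_n=n^{-4/(d_*+2)},\qquad\beta_0=\frac{d_*-2}{2d_*+4},$$
and fix $\beta\in(\beta_0,1/2)$. Let $S_j$ average a path over the dyadic intervals of length $2^{-j}$. Let $\Delta_j=S_j-S_{j-1}$, with $S_{-1}=0$. The observable roughness of a subject is
$$N(W)=\sum_{j\ge0}2^{4\beta j}\int_0^1\big(|\Delta_jX|^4+|\Delta_jY|^4\big)dt\in[0,\infty].$$
It has finite mean whenever the increments of $X$ and $Y$ have fourth moments $O(|t-s|^2)$, as those of $Z$ do. For a fixed $L>0$, we consider the alternatives
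$$\mathcal P_1(\rho)=\{Q\in\mathcal P:\ \mathbb E_QN\le L,\ |\theta|\ge\rho\}.$$
No bound on $N$ is assumed under the null.

Let $K_h$ be the uniform density on the centered ball of radius $h$. For $n\ge2$, define the pairwise difference statistic
$$U_h(V,V')=\frac1{n(n-1)}\sum_{i<l}\int_0^1K_h\big(Z_i(t)-Z_l(t)\big)\,\big(V_i(t)-V_l(t)\big)\big(V'_i(t)-V'_l(t)\big)\,dt .$$

**Algorithm 4.2 (Conditional significance test).**

1. If $n^{-1}\sum_iN(W_i)>A:=2L/\alpha$, do not reject.
2. Otherwise compute
$$\hat\theta=\sum_{j,k=0}^JU_{h_{jk}}(\Delta_jX,\Delta_kY),\qquad h_{jk}=(n^22^{j+k})^{-1/(d_*+2)},\quad J=\lceil2\log_2n\rceil .$$
3. Reject if $|\hat\theta|>\kappa\rho_n$, with the constant $\kappa$ given in (9).

**Theorem 4.3.** *There are constants $c,C>0$, depending only on $d,\beta,L,\alpha$, such that for all $n\ge2$:*

*(a) Algorithm 4.2 is valid and has power at least $1-\alpha$ throughout $\mathcal P_1(C\rho_n)$;*

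*(b) every valid test has power at most $2\alpha$ at some member of $\mathcal P_1(c\rho_n)$.*

Up to six covariates can thus be adjusted for at the parametric rate, with arbitrary interactions among them. For comparison, at a single instant the known rate for the expected conditional covariance is $n^{-1/2}\vee n^{-4/(d+4)}$ when both regressions are *assumed* Lipschitz and the design density is regular (Robins et al., 2009).

## 5 Discussion

The aim of testing without assumptions on the regression function extends from marginal screening to conditional significance. It needs a covariate $Z$ that moves and a dependence that persists in time. Serial correlation in the errors, usually a nuisance, is here the source of power.

Theorems 3.1 and 3.2 also mark a real difference between functional and longitudinal data. Spline interpolation cannot remove it, because a test applied to interpolated curves is still a test based on the grid.

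The omnibus test of Lemma 2.1 is an existence result. Algorithm 4.2 is explicit, but it targets one functional and its threshold is conservative. We have not studied it numerically. The sharp rate is proved only for the exponential covariance, and outside the Gaussian class we do not claim a necessary condition in Theorem 3.1.

## A Appendix

We use the following fact several times.

**(T)** If uniformly bounded functions converge weak-* in $L^\infty$ of a probability measure, their tensor powers converge weak-* for the product measure.

It holds because finite sums of products are dense in $L^1$. In particular, if $dP_k/dQ$ is uniformly bounded and tends weak-* to 1, then $\mathbb E_{P_k}\varphi\to\mathbb E_Q\varphi$ for every test $\varphi$.

### A.1 Proof of Theorem 3.1

Let $P_k\in\mathcal P_0$ converge weakly to $Q\in\mathcal P$. Write $\mathbb E_k$ for expectation under $P_k$, and $\nu_k,\nu$ for the laws of $(t,Z(t))$ with $t$ uniform. A function $\phi(t,z)$ inside a time integral is evaluated at $(t,Z(t))$.

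In both parts of the theorem, $\nu_k\to\nu$ in total variation. The key property is that, along any subsequence,
$$\sup_k\sup|\phi_k|<\infty,\quad\phi_k\to0\text{ weakly in }L^2(\nu)\quad\Longrightarrow\quad\mathbb E_k\Big(\int\phi_k\,dt\Big)^2\to0. \tag{4}$$

#### A.1.1 Property (4) implies $Q\in\mathcal P_0$

Let $m_k$ and $m_Q$ be the regressions of $Y(t)$ on $Z(t)$ under $P_k$ and $Q$. Fix $\eta>0$ and a bounded Lipschitz $\tilde m$ with $\|m_Q-\tilde m\|_{L^1(\nu)}\le\eta$. Put $R(t)=Y(t)-\tilde m(t,Z(t))$.

For a bounded Lipschitz $F(t,x,z)$, the functional $\int RF\,dt$ is continuous in $W$ and has bounded second moments. Hence
$$\mathbb E_k\int RF\,dt\to\mathbb E_Q\int RF\,dt. \tag{5}$$
Since $\nu_k\to\nu$ in total variation, approximation in $L^2(\nu)$ extends (5) to every bounded Borel function of $(t,z)$.

Let $\phi_k=\operatorname{sign}(m_k-\tilde m)$. Pass to a subsequence along which $\phi_k\to\phi$ weakly in $L^2(\nu)$, with $|\phi|\le1$. Let $R_I$ be the mean of $R$ on a dyadic interval $I$ of length $2^{-j}$. Then
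$$\Big|\mathbb E_k\int R(\phi_k-\phi)dt\Big|\le2\,\mathbb E_k\|R-S_jR\|_{L^2(\lambda)}+\sum_I(\mathbb E_kR_I^2)^{1/2}\Big\{\mathbb E_k\Big(\int_I(\phi_k-\phi)dt\Big)^2\Big\}^{1/2}.$$
For fixed $j$, the sum tends to zero by (4). The first term tends to $2\mathbb E_Q\|R-S_jR\|_{L^2(\lambda)}$, which vanishes as $j\to\infty$. Therefore
$$\|m_k-\tilde m\|_{L^1(\nu_k)}=\mathbb E_k\int R\phi_k\,dt\ \to\ \mathbb E_Q\int R\phi\,dt=\int(m_Q-\tilde m)\phi\,d\nu\le\eta .$$

Now take a Lipschitz $F$ with $|F|\le1$. Because $P_k$ satisfies (1), $\mathbb E_k\int RF\,dt=\mathbb E_k\int(m_k-\tilde m)F\,dt$. By (5), $|\mathbb E_Q\int RF\,dt|\le\eta$, and so $|\mathbb E_Q\int(Y-m_Q)F\,dt|\le2\eta$. As $\eta$ and $F$ are arbitrary, $Q$ satisfies (1).

#### A.1.2 Analysis under (Z)

We have
$$\mathbb E_k\Big(\int\phi_k\,dt\Big)^2=\int\phi_k\otimes\phi_k\,d\mu_k^*=\int\phi_k\otimes\phi_k\,d\mu^*+o(1).$$
A law with a Lebesgue density is absolutely continuous with respect to the product of its marginals. Thus $\mu^*\ll\nu\otimes\nu$, and (T) gives (4). With Lemma 2.1, this proves (a).

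#### A.1.3 Analysis for Gaussian covariates

Suppose there is no frozen direction. Define $\mathcal A:L^2(\nu)\to L^2(\mu)$ by $\mathcal A\phi=\int\phi\,dt$. For (4) it suffices that $\mathcal A$ be compact. If $\Pi_t$ denotes conditional expectation given $Z(t)$, then
$$(\mathcal A\mathcal A^*)^{d+1}=\int\Pi_{t_0}\cdots\Pi_{t_d}\,dt_0\cdots dt_d .$$

If $\mathcal V_{t_0}\cap\dots\cap\mathcal V_{t_{i-1}}$ is nonzero, intersecting it with $\mathcal V_{t_i}$ lowers its dimension for almost every $t_i$. So $\bigcap_{i=0}^d\mathcal V_{t_i}=\{0\}$ almost everywhere. Let $\pi$ be the product of the orthogonal projections on these $d+1$ spaces. It has finite rank, so its norm is attained. Norm one would force a common nonzero vector, and hence $\|\pi\|<1$.

On the $k$th Wiener chaos, $\Pi_t$ is the $k$th symmetric tensor power of the projection on $\mathcal V_t$ (Janson, 1997, Chapter 4). On that chaos the integrand therefore has finite rank and norm at most $\|\pi\|^k$. It follows that the integrand is a compact contraction. By dominated convergence, the integral sends weakly null sequences to norm null sequences. So $(\mathcal A\mathcal A^*)^{d+1}$ is compact, and so is $\mathcal A$.

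Conversely, let a standard normal $\zeta$ lie in $\mathcal V_t$ for all $t$ in a set $\mathcal S$ of positive measure. Let $\epsilon_k=\pm1$ encode the $k$th binary digit of $\Phi(\zeta)$, where $\Phi$ is the normal distribution function. The law $P_k$ with $X=Y=\frac12\epsilon_k1_{\mathcal S}$ is null, because $Y(t)$ is a function of $Z(t)$. Let $Q$ use instead a fair sign $\epsilon$ independent of $Z$. Then $Q$ violates (1), while $dP_k/dQ=1+\epsilon\epsilon_k\to1$ weak-*. By (T), $Q$ is hidden. ∎

### A.2 Proof of Theorem 3.2

Lemma 2.1 gives (i)⇒(ii) and the last assertion. Let $\mu$ be the law of $Z$ under $Q$, and $\mu_u$ that of $Z_u$.

#### A.2.1 From (ii) to (iii)

Let $P_k\in\mathcal P_0$ tend to $Q$, and put $M_u=m_{k,u}(Z_u)=\mathbb E_k[Y_u\mid Z_u]$. By the moment bound, the laws of $(W,M)$ converge along a subsequence. The identity $\mathbb E[(Y_u-M_u)F(X_u,Z_u,M_u)]=0$ passes to the limit for bounded continuous $F$. So in the limit
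$$\mathbb E[Y_u\mid X_u,Z_u,M_u]=M_u. \tag{6}$$

Write $\mu=\ell\cdot\bigotimes_u\mu_u$, and let $\nu_{k,u}$ be the law of $(Z_u,m_{k,u}(Z_u))$ under $\mu_u$. By (Z), the law of $(Z,M)$ under $P_k$ is within $o(1)$ in total variation of $\ell(z)\bigotimes_u\nu_{k,u}$. In particular each $\nu_{k,u}$ has a weak limit $\nu_u$. Approximating $\ell$ in $L^1(\bigotimes\mu_u)$ by bounded continuous functions, the limit law of $(Z,M)$ is $\ell(z)\bigotimes_u\nu_u$.

Thus, given $Z$, the $M_u$ are independent, with distribution functions $H_u(\cdot\mid Z_u)$. Take new independent uniforms $\upsilon_u$ and set
$$\xi_u=(1-\upsilon_u)H_u(M_u-\mid Z_u)+\upsilon_uH_u(M_u\mid Z_u).$$
Given $Z$, these are independent and uniform. Moreover, $M_u$ is a function of $(Z_u,\xi_u)$, and $\xi_u$ is a function of $(Z_u,M_u,\upsilon_u)$. So (6) gives $\mathbb E[Y_u\mid X_u,Z_u,\xi_u]=M_u$, which is (iii).

#### A.2.2 From (iii) to (i)

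Following Shah and Peters (2020), we place the latent variables in remote digits of $Z$. With several instants the resulting law is only approximately null, and it has to be corrected.

Let $b$ be a power of two and $\xi_u^b=\lfloor b\xi_u\rfloor$. Make the first coordinate of $Z_u$ uniform by applying its distribution function, and let $\delta_u^k$ be the $k$th digit of the result in base $b$. For any set $\mathcal U$ of instants and any digits $a_{\mathcal U}$,
$$1\{\delta^k_{\mathcal U}=a_{\mathcal U}\}\to b^{-|\mathcal U|}\quad\text{weak-*} \tag{7}$$
under $\bigotimes_{u\in\mathcal U}\mu_u$, since the centered indicators are orthogonal in $k$. So (7) holds under any law for which $Z_{\mathcal U}$ is absolutely continuous with respect to this product.

Let $q_a(W)=\Pr(\xi^b=a\mid W)$, and let $P_{b,k}$ have density $b^{\mathcal T}q_{\delta^k}(W)$ with respect to $Q$. As $\mathbb E[q_a\mid Z]=b^{-\mathcal T}$, this is a probability law under which $Z\sim\mu$. By (7), its density tends weak-* to 1 as $k\to\infty$.

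Fix $u$ and put $M^b(z,i)=\mathbb E[Y_u\mid Z_u=z,\xi_u^b=i]$. The $L^1(P_{b,k})$ norm of $\mathbb E_{P_{b,k}}[Y_u-M^b(Z_u,\delta_u^k)\mid X_u,Z_u]$ equals $\sum_i\mathbb E_Q[\,b\,1\{\delta_u^k=i\}\,|G_{k,i}|\,]$, where
$$G_{k,i}=\sum_{a:\,a_u=i}b^{\mathcal T-1}\,\mathbb E_Q\big[1\{\delta^k_{-u}=a_{-u}\}\,q_a(W)\,(Y_u-M^b(Z_u,i))\mid X_u,Z_u\big].$$
Since $(X_u,Z)$ has a density, (7) applies to the other instants conditionally on $(X_u,Z_u)$. Hence $G_{k,i}$ converges, almost surely and in $L^1$, to
$$\mathbb E\big[1\{\xi_u^b=i\}(Y_u-M^b(Z_u,i))\mid X_u,Z_u\big].$$
Using (7) once more, the norm converges to
$$\mathbb E\,\big|\,\mathbb E[Y_u\mid X_u,Z_u,\xi_u^b]-\mathbb E[Y_u\mid Z_u,\xi_u^b]\,\big| .$$
This tends to zero as $b\to\infty$, by martingale convergence and (iii). Under $P_{b,k}$, the defect
$$e(t_u)=\mathbb E[Y_u\mid X_u,Z_u]-\mathbb E[Y_u\mid Z_u]$$
has $L^1$ norm at most twice the norm just computed.

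Fix $n$ and a test $\varphi$. By (T) and a diagonal choice of $(b,k)$, we obtain laws $P_l\to Q$ such that $\mathbb E_{P_l}\varphi\to\mathbb E_Q\varphi$, the fourth moments of all $X_u,Y_u$ converge, and the defects satisfy $\|e_l\|_1\to0$. Then $Y_u^4$ is uniformly integrable along $P_l$. By Jensen's inequality so is $e_l^4$, and hence $\|e_l\|_4\to0$.

Fix $p\in(0,1)$ and replace $Y$ by $Y-Be_l/p$, where $B$ is an independent Bernoulli variable with mean $p$. The new law satisfies (1) exactly and is within $p$ of $P_l$ in total variation. The norm $\|Y\|_4$ grows by at most $p^{-3/4}\|e_l\|_4$, so the new law is in $\mathcal P_0$ for large $l$. Thus $\mathbb E_Q\varphi\le\sup_{\mathcal P_0}\mathbb E_P\varphi+np$. Let $p\to0$. ∎

### A.3 Proof of Corollary 3.3

Let $V=(X_1,\dots,X_{\mathcal T},Y_1,\dots,Y_{\mathcal T})$ and assume (iii). The spaces $L^2(Z_u,\xi_u)\ominus L^2(Z_u)$ are orthogonal to one another and to $L^2(Z)$. Let $\Sigma_u$ be the covariance matrix of $\mathbb E[V\mid Z_u,\xi_u]-\mathbb E[V\mid Z_u]$. Bessel's inequality gives $\sum\Sigma_u\preceq\Sigma$. Since $\operatorname{Cov}(X_u,Y_u\mid Z_u,\xi_u)=0$, the law of total covariance gives the equalities in (2).

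Conversely, given (2), write $V=\mathbb E[V\mid Z]+G_0+\sum_uG_u$. Here the $G$'s are centered Gaussian vectors, independent of each other and of $Z$, with covariances $\Sigma-\sum\Sigma_u$ and $\Sigma_u$. Generate each $G_u$ from its own uniform $\xi_u$. Given $(Z_u,\xi_u)$, the pair $(X_u,Y_u)$ is Gaussian and uncorrelated. This gives (iii).

For (3) we may take $\sigma=1$ and $r\ge0$. The computation is that of the square-root measurement (Eldar and Forney, 2001). Given (2), put $\Gamma_u=\frac14(I\ \ I)\Sigma_u(I\ \ I)^\top$. Then $(\Gamma_u)_{uu}\ge r$ and $\sum\Gamma_u\preceq\frac{1+r}2\Omega$. For $x$ in the range of $\Omega$, Cauchy–Schwarz gives $x_u^2\le\gamma\,x^\top\Omega^{-1/2}x$, with the inverse taken on that range. Hence
$$\mathcal Tr\le\gamma\sum_u\operatorname{tr}(\Gamma_u\Omega^{-1/2})\le\mathcal T\gamma^2\,\frac{1+r}2,$$
which is (3). Conversely, under (3) the matrices
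$$\Sigma_u=r\gamma^{-2}\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\Omega^{1/2}e_ue_u^\top\Omega^{1/2}$$
satisfy (2), where $e_u$ is the $u$th unit vector. ∎

### A.4 Proof of Proposition 4.1

Let $G_k$ be the projection of $G$ on the $k$th Wiener chaos of $Z$. Let $G_{k,t}$ be its projection on the Hermite polynomials of total degree $k$ in $Z(t)$. Then $\mathbb E|\nabla m_t(Z(t))|^2=\sum_{k\ge1}k\|G_{k,t}\|^2$.

Mehler's formula gives $|\langle G_{k,s},G_{k,t}\rangle|\le e^{-k|s-t|}\|G_{k,s}\|\,\|G_{k,t}\|$. The kernel $e^{-k|s-t|}$ has operator norm at most $2/k$. So $a_k=\int\|G_{k,t}\|^2dt$ satisfies
$$a_k=\Big\langle G_k,\int G_{k,t}\,dt\Big\rangle\le\|G_k\|\,(2a_k/k)^{1/2}.$$
Thus $ka_k\le2\|G_k\|^2$, and we sum over $k\ge1$. ∎

### A.5 Proof of Theorem 4.3(a)

Note that $f\le1$, so $|\theta(V,V')|\le2\|V\|_{4/3}\|V'\|_4$.

#### A.5.1 Bias and variance

Let $V$ and $V'$ be constant on the dyadic intervals of lengths $2^{-j}$ and $2^{-k}$, with $\|V\|_4=\|V'\|_4=1$. Let $m_t,m'_t$ be their regressions on $Z(t)$, and $c_t$ their conditional covariance. For $h\le1$,
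$$\mathbb EU_h=\int\mathbb E\big[c_t(Z(t))\,(K_h*f)(Z(t))\big]dt+\frac12\int\mathcal E_h(m_t,m'_t)\,dt,$$
where
$$\mathcal E_h(m,m')=\iint K_h(z-z')\,(m(z)-m(z'))(m'(z)-m'(z'))\,f(z)f(z')\,dz\,dz' .$$
The first term is $\theta(V,V')+O(h^2)$, because $\sup|K_h*f-f|\le Ch^2$.

By log-concavity, $f(z)f(z')\le f(w)$ for every $w$ on the segment from $z$ to $z'$. Integrating $\nabla m$ along this segment gives $\mathcal E_h(m,m)\le h^2\int|\nabla m|^2f$. Proposition 4.1, applied to the value of $V$ on each dyadic interval, gives $\iint|\nabla m_t|^2f\,dz\,dt\le2^{j+1}$. The same holds for $V'$ with $k$ in place of $j$. By Cauchy–Schwarz, the bias is at most $Ch^22^{(j+k)/2}$.

For the variance we use the two-time density, as in Castellana and Leadbetter (1986). Put $G=V^2+V'^2$, so that $\|G\|_2\le2$. The kernel of the U-statistic $U_h$ is bounded in absolute value by $(H_{12}+H_{21})/2$, where
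$$H_{12}=\int K_h(Z_1(t)-Z_2(t))\,G_1(t)\,dt .$$
Since $K_h*f\le1$, Cauchy–Schwarz shows that $\mathbb E[H_{12}\mid W_1]$ and $\mathbb E[H_{12}\mid W_2]$ have $L^2$ norm at most 2. The density of $(Z(s),Z(t))$ is at most $C|s-t|^{-d/2}$. So for all $z,z'$,
$$\mathbb E\big[K_h(z-Z(s))K_h(z'-Z(t))\big]\le C\min\big(h^{-d_*},|s-t|^{-d_*/2}\big).$$
The integral of this bound over $s$ is at most $Ch^{2-d_*}$. Conditioning on $W_1$ gives $\mathbb EH_{12}^2\le Ch^{2-d_*}$. The Hoeffding decomposition then yields $\operatorname{Var}U_h\le C(n^{-1}+n^{-2}h^{2-d_*})$.

At $h=h_{jk}$, the root mean square error of $U_h$ is therefore at most $C\rho_n2^{\beta_0(j+k)}$. Both $\|\Delta_jX\|_4$ and $\|\Delta_jY\|_4$ are at most $(\mathbb EN)^{1/4}2^{-\beta j}$. As $\beta>\beta_0$, the errors are summable over $j,k$. The terms of $\theta$ with $\max(j,k)>J$ contribute at most $C(\mathbb EN)^{1/2}2^{-\beta J}$, and $2^{-\beta J}\le n^{-1/2}\le\rho_n$. So, for some $C_1=C_1(d,\beta)$,
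$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le C_1(\mathbb EN)^{1/2}\rho_n. \tag{8}$$

#### A.5.2 Analysis under the null hypothesis

Put $A'=2A(1+\log(1/\alpha))$ and
$$\kappa=4\sqrt{A'/A}+C_1\sqrt{A'/\alpha}. \tag{9}$$
Let $P\in\mathcal P_0$. If step 1 is passed with probability at most $\alpha$, there is nothing to prove. Otherwise, using $e^{-x}\le1-\frac12\min(x,1)$ for $x\ge0$,
$$\alpha\le e\,\big(\mathbb Ee^{-N/(nA)}\big)^n\le\exp\Big\{1-\frac{\mathbb E\min(N,nA)}{2A}\Big\}.$$
Hence $\mathbb E\min(N,nA)\le A'$.

Let $B=\{N\le nA\}$ and $\tilde W=(X1_B,Y1_B,Z)$. Then $\mathbb EN(\tilde W)\le A'$ and $P(B^c)\le A'/(nA)$. By Hölder's inequality, $\|X1_{B^c}\|_{4/3}$ and $\|Y1_{B^c}\|_{4/3}$ are at most $P(B^c)^{1/2}$. Since $\theta(X,Y)=0$,
$$|\theta(X1_B,Y1_B)|\le4\sqrt{A'/(nA)} .$$
Whenever step 1 is passed, $W_i=\tilde W_i$ for all $i$. Applying (8) to $\tilde W$, Chebyshev's inequality bounds the rejection probability by $\alpha$.

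#### A.5.3 Analysis under the alternatives

If $\mathbb EN\le L$, step 1 fails with probability at most $\alpha/2$. If also $|\theta|\ge(\kappa+2C_1\sqrt{L/\alpha})\rho_n$, then (8) gives $\Pr(|\hat\theta|\le\kappa\rho_n)\le\alpha/4$. ∎

### A.6 Proof of Theorem 4.3(b)

For the rate $n^{-1/2}$, take $X=c_0\epsilon_1$ and $Y=c_0\epsilon_2$ with $c_0$ small. Here $\epsilon_1,\epsilon_2$ are fair signs, independent of $Z$, with correlation $0$ or $\alpha/\sqrt n$. The two samples are within $\alpha$ in total variation.

It remains to obtain the rate $n^{-4/(d+2)}$. We compare one alternative with a mixture of nulls (Ingster and Suslina, 2003). The difficulty is to make the null hold exactly at every instant.

#### A.6.1 Local perturbations

Let $h=1/\lceil(n/\alpha)^{2/(d+2)}\rceil$. Divide time into intervals $I_j$ of length $h^2$, and $[0,1]^d$ into cubes of side $h$. A cell $c$ is a pair formed by an interval and a cube, so there are $h^{-d-2}$ cells. Let $E_c$ be the event that $Z$ stays in the open cube throughout the interval.

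**Lemma A.1.** *There is a nonzero Lipschitz function $\psi$, depending only on $d$ and vanishing outside $(0,1)^{1+d}$, with the following property. Let $\psi_c$ be $\psi$ with its arguments rescaled to the cell $c$. For each cell there is a function $\chi_c$ of the path of $Z$ on its interval such that:*

1. *$|\chi_c|\le1_{E_c}$;*
2. *$\chi_c$ has mean zero given the values of $Z$ at the two ends of the interval;*
3. *$\mathbb E[\chi_c\mid Z(t)=z]=\psi_c(t,z)/f(z)$ for $t$ in the interval.*

*Proof.* Let $\mathbb W$ be the $\sigma$-finite law of Brownian motion with generator the Laplacian, started from Lebesgue measure. Let $p_s$ be its transition density when killed on leaving $(0,1)^d$. Take $v_0,v_1\in C_c^\infty((0,1)^d)$ with $v_0\ne0$, $\int v_0=0$ and $\int v_1=1$. For a path $B$ on $[0,1]$, define the bounded functional
$$\Xi(B)=1\{B\text{ stays in }(0,1)^d\}\,\frac{v_1(B_0)\,v_0(B_{1/2})\,v_1(B_1)}{p_{1/2}(B_0,B_{1/2})\,p_{1/2}(B_{1/2},B_1)} .$$
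Under the signed measure $\Xi\cdot\mathbb W$, the triple $(B_0,B_{1/2},B_1)$ has density $v_1\otimes v_0\otimes v_1$. So the pair $(B_0,B_1)$ has density zero. For $s\le1/2$, $B_s$ has density
$$\psi(s,w)=\iint p_s(x,w)\,p_{1/2-s}(w,z)\,F(x,z)\,dx\,dz,\qquad F=\frac{v_1\otimes v_0}{p_{1/2}}\in C_c^\infty ,$$
and $B_{1-s}$ has the same density.

Expand $F=\sum a_{kl}\,e_k\otimes e_l$ in the Dirichlet sine basis, with eigenvalues $\lambda_k$. The coefficients decrease faster than any power, and
$$\psi(s,w)=\sum_{k,l}a_{kl}\,e^{-\lambda_ks-\lambda_l(1/2-s)}e_k(w)e_l(w).$$
So $\psi$ is Lipschitz and vanishes for $w$ on the boundary. Also $\psi(0,\cdot)=v_1\int v_0=0$ and $\psi(1/2,\cdot)=v_0\ne0$.

By Girsanov's theorem, the law of $Z$ on $[a,a+h^2]$ has density
$$\ell=\{f(Z(a))f(Z(a+h^2))\}^{1/2}\exp\Big(\frac{dh^2}2-\frac14\int_a^{a+h^2}|Z|^2dt\Big)$$
with respect to $\mathbb W$. On $E_c$ this is bounded below by a positive constant depending only on $d$. Let $B^c$ be the path of $Z$ rescaled from the cell to the unit cell, and put $\chi_c=\Xi(B^c)/\ell$. Property 1 holds once $v_0$ is multiplied by a small constant. Properties 2 and 3 follow from the densities above by Brownian scaling. ∎

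#### A.6.2 The null laws and the alternative

For signs $\sigma=(\sigma_c)$, let $\chi_j^\sigma=\sum\sigma_c\chi_c$, summed over the cells with interval $I_j$. The corresponding events $E_c$ are disjoint, so $|\chi_j^\sigma|\le1$. To keep the perturbation bounded we use a Riesz product, as in Salem and Zygmund (1947):
$$g_\sigma=\tfrac14\operatorname{Im}\prod_j(1+\mathrm ih\chi_j^\sigma).$$
Any subproduct has modulus at most $(1+h^2)^{1/(2h^2)}<2$, so $|g_\sigma|\le1/2$.

Let $t\in I_j$. Condition on the path on $I_j$ and on the values of $Z$ at all interval ends. By the Markov property and property 2, the other factors are then independent with mean one. Hence
$$m_\sigma(t,z):=\mathbb E[g_\sigma\mid Z(t)=z]=\frac h{4f(z)}\sum_c\sigma_c\psi_c(t,z).$$
At most one $\psi_c$ is nonzero at any point. So $\omega=m_\sigma^2/(1-m_\sigma^2)$ **does not depend on $\sigma$**. It is Lipschitz in $(t,z)$ uniformly in $h$, since the factor $h^2$ offsets the rescaling. For signs $\epsilon_1,\epsilon_2$ and a small constant $c_0$, put
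$$X(t)=c_0\epsilon_1,\qquad Y(t)=c_0\{\epsilon_2+\epsilon_1\omega(t,Z(t))\}.$$

Under $P_\sigma$, let the signs have conditional probabilities $\frac14\{1+g_\sigma(\epsilon_1+\epsilon_2)\}$ given $Z$. Then
$$\operatorname{Cov}(X(t),Y(t)\mid Z(t))=c_0^2\{-m_\sigma^2+\omega(1-m_\sigma^2)\}=0 .$$
As $X(t)$ is binary, this is equivalent to (1). So $P_\sigma\in\mathcal P_0$.

Under $Q$, let the signs be fair, independent of each other and of $Z$. Then $\mathbb E|Y(t)-Y(s)|^4\le Cc_0^4|t-s|^2$, so $\mathbb E_QN\le L$ for small $c_0$. Moreover,
$$\theta=c_0^2\iint\omega f^2\,dz\,dt\ \ge\ \frac{c_0^2h^2}{16}\iint\psi^2\ \ge\ c\,n^{-4/(d+2)} .$$

#### A.6.3 Distance between the samples

Under all these laws, $W$ is the same function of $(\epsilon_1,\epsilon_2,Z)$. For that triple, the likelihood ratio of $P_\sigma$ to $Q$ is $1+g_\sigma(\epsilon_1+\epsilon_2)$. Let $\bar P$ be the average of $P_\sigma^{\otimes n}$ over uniform $\sigma$. The chi-square divergence satisfies
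$$1+\chi^2(\bar P,Q^{\otimes n})\le\mathbb E_{\sigma,\sigma'}\exp\big(2n\,\mathbb E[g_\sigma g_{\sigma'}]\big).$$

Fix $\sigma'$. The function $\sigma\mapsto\mathbb E[g_\sigma g_{\sigma'}]$ is odd, so it has mean zero. For a cell $c$ with interval $I_j$, write $g_\sigma=B_\sigma+h\chi_j^\sigma B'_\sigma$. Here $B_\sigma,B'_\sigma$ are bounded by $1/2$ and involve only the other intervals. Flipping $\sigma_c$ changes the function by
$$\pm2h\,\mathbb E\big[\chi_cB'_\sigma\,(B_{\sigma'}+h\chi_j^{\sigma'}B'_{\sigma'})\big].$$
The term containing $B_{\sigma'}$ vanishes, by property 2 and the Markov property. The other is at most $\frac12h^2\Pr(E_c)\le\frac12h^{d+2}$ in absolute value.

A centered function $H$ of independent variables with bounded differences $b_i$ satisfies $\mathbb Ee^{xH}\le\exp(x^2\sum b_i^2/8)$ (McDiarmid, 1989). With $x=2n$ and $h^{-d-2}$ cells,
$$\chi^2(\bar P,Q^{\otimes n})\le\exp(n^2h^{d+2}/8)-1\le e^{\alpha^2/8}-1\le\alpha^2 .$$
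The total variation distance is thus at most $\alpha$, and every valid test has power at most $2\alpha$ at $Q$. ∎
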